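# Containment designs and the counting bound in group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Macula's containment design, the items are the $k$-subsets of an $m$-set, the tests are its $t$-subsets, and an item takes part in the tests it contains. The design is $t$-disjunct. We determine how many *random* defective items it separates. For $d=n^{\theta+o(1)}$ defectives among $n$ items and every $0<\theta<1$, the probability of separation has a sharp threshold. With the best parameters, the number of tests is asymptotically

$$\max\left\{\frac{1-\theta}{\log 2},\ \frac{\max\{\theta,1/2\}}{\log^2 2}\right\}d\log n .$$

Hence this deterministic design attains the counting bound for $\theta\le 1-1/(2\log 2)\approx0.279$, is optimal among all non-adaptive designs for $\theta\ge1/2$, and is strictly suboptimal in between. We also find the threshold of the COMP decoder. The main step is an asymptotic formula for the entropy of the test results.

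## 1 Introduction

Suppose that $d$ out of $n$ items are defective and that we wish to find them by testing groups of items. A design is a list of $N$ test groups. It *separates* the set $T$ of defectives if no other set of $d$ items gives the same test results. We work under the following assumptions.

1. The target $T$ is uniformly distributed on the $d$-sets of items, and $d=n^{\theta+o(1)}$ with $0<\theta<1$.
2. The design is the containment design of Macula [12], which is non-adaptive, deterministic and doubly regular.
3. The model is binary: a test is positive if its group contains a defective.
4. There are no lies.
5. The problem is solved if the probability $\gamma$ that $T$ is not separated tends to zero.

Macula [13] proposed using his $t$-disjunct matrices when there are more than $t$ defectives. Noonan and Zhigljavsky [15, Section 4.5] examined this proposal numerically for $t=2$. With the COMP decoder, which returns all items having no negative test, the matrices performed poorly. With full decoding they were slightly better than pure random designs, although mostly worse than the quasi-random designs of that paper. These experiments suggest our question: *how many tests does the containment design need under full decoding, if its parameters are chosen well?*

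For random designs the answer is known. The best constant in $N\sim c\,d\log n$ over all non-adaptive designs is

$$c_{\rm opt}(\theta)=\max\{(1-\theta)/\log2,\ \theta/\log^22\},$$

and random designs with near-constant column weights attain it [6, 7]. The first term is the counting bound. Bernoulli designs are optimal only for $\theta\le1/3$ [1, 16].

Much less is known for the classical explicit designs. The Kautz–Singleton design needs $O(d\log n)$ tests [9]. Tran and Scarlett [17] recently obtained the constant $1/\log^22$ for it when $1/\theta$ is an integer. This is the best constant for an explicit design that we know of, and they leave its performance under optimal decoding open. For $t=2$ and fixed $k$, our problem is that of reconstructing a random hypergraph from its graph projection. Its critical exponents were found in [4, 5]. In the range where recovery is proved there, almost all items returned by COMP are defective.

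The present paper differs from these works in three respects:

- (a) we find the exact threshold under optimal decoding for every $\theta$;
- (b) the resulting constant is always smaller than $1/\log^22$, and equals $c_{\rm opt}(\theta)$ on two intervals;
- (c) at the counting bound COMP returns polynomially more false items than true ones, and there is no random design over which to take a union bound.

Our results are asymptotic, with $k$ and $t$ of order $\log\log n$. They do not cover fixed $t$, and we do not provide a fast decoder beyond COMP.

The proofs adapt several known ideas. Integrating the conditional entropy of a single test result parallels the treatment of Reed–Muller codes in [11], and the choice of the path is in the spirit of adaptive interpolation [3]. We also use pinning [14], spread measures [2] and the fingerprint method [10].

Section 2 states the results. In Section 3 we compute the entropy of the test results, and in Section 4 we deduce the threshold. The longer proofs are collected in Appendix A.

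## 2 Containment designs and the probability of separation

### 2.1 Problem statement

Let $t<k<m$, and call the elements of $\{1,\dots,m\}$ *points*. *Items* are $k$-sets of points and *tests* are $t$-sets of points. If $X\subset a$, we say that $X$ is a test of the item $a$ and that $a$ *covers* $X$. We observe the set $Y=Y(T)$ of tests covered by $T$. Put

$$n=\binom mk,\qquad N=\binom mt,\qquad \Delta=\binom kt,\qquad \Lambda=\log\frac nd .$$

Throughout, $n\to\infty$ and

$$t/k\to\theta\in(0,1),\qquad \Delta/\log n\to\beta\in(0,\infty),\qquad d\Delta/N\to\nu\in(0,\infty).\tag{2.1}$$

It follows that $d=n^{\theta+o(1)}$, $N\sim(\beta/\nu)d\log n$ and $\log n\sim k\log m$. Moreover, $\log m$ grows exponentially in $k$, so $\exp(k^C)=m^{o(1)}$ for every constant $C$.

Logarithms are natural, $H$ is Shannon entropy and $h$ is the binary entropy function. We write

$$h_\nu=h(e^{-\nu}),\qquad g=-\beta\log(1-e^{-\nu}).$$

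The letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one. The *density* of a family of $j$-sets is its size divided by $\binom mj$. A *flag* is a pair $(f,v)$, where $f$ is a $(t-1)$-set and $v\notin f$ is a point. Its test is $f+v=f\cup\{v\}$.

### 2.2 Main results

**Theorem 1.** *Assume (2.1) and let*

$$\beta_*=\max\left\{\frac{\nu(1-\theta)}{h_\nu},\ \frac{\max\{\theta,1/2\}}{-\log(1-e^{-\nu})}\right\}.$$

1. *If $\beta>\beta_*$ then $\gamma\to0$. If $\beta<\beta_*$ then $\gamma\to1$.*
2. *COMP returns exactly $T$ w.h.p. if $g>1$, and fails w.h.p. if $g<1$.*

The proof rests on the following statement, according to which the smaller of the two trivial upper bounds on $H(Y)$ is attained.

**Theorem 2.** *Under (2.1), $H(Y)=\min\{d\Lambda,\ Nh_\nu\}+o(N)$. Equivalently, $H(T\mid Y)=(d\Lambda-Nh_\nu)_++o(N)$. The same holds for any $T$ which is uniform given its size and satisfies $\mathbb E\big||T|-d\big|=o(d)$.*

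### 2.3 Comparison with random designs

Both $h_\nu$ and $-\nu\log(1-e^{-\nu})$ are largest at $\nu=\log2$. Hence

$$c(\theta):=\min_\nu\frac{\beta_*}{\nu}=\max\left\{\frac{1-\theta}{\log2},\ \frac{\max\{\theta,1/2\}}{\log^22}\right\}.$$

The ratio $c(\theta)/c_{\rm opt}(\theta)$ equals one outside the interval $(1-1/(2\log2),\,1/2)$ and never exceeds $1.222$. The loss inside this interval is caused by exchanging one point of a defective item, as in the ambiguous configurations of [4].

| $\theta$ | 0.1 | 0.25 | 1/3 | 0.4 | 0.5 | 0.75 |
|---|---|---|---|---|---|---|
| Best non-adaptive design | 1.298 | 1.082 | 0.962 | 0.866 | 1.041 | 1.561 |
| Containment, full decoding | 1.298 | 1.082 | 1.041 | 1.041 | 1.041 | 1.561 |
| Bernoulli, full decoding | 1.298 | 1.082 | 0.962 | 1.087 | 1.359 | 2.039 |
| Containment, COMP | 2.081 | 2.081 | 2.081 | 2.081 | 2.081 | 2.081 |

*Table 1. Limiting values of $N/(d\log n)$.*

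When $n$ is not a suitable binomial coefficient, one uses only $n$ of the columns.

**Corollary 1.** *Let $d=n^{\theta+o(1)}$ with $n\to\infty$ arbitrary, and let $\varepsilon>0$. For large $n$ there is a containment design with at least $n$ items and at most $(c(\theta)+\varepsilon)d\log n$ tests such that $\gamma=o(1)$ for almost every choice of $n$ of its items.*

**Proof.** Take $\theta_1<\theta$ close to $\theta$ with $\log\theta_1/\log(1-\theta_1)$ irrational, and let $\nu=\log2$. If $t/k\to\theta_1$, changing $t$ and $k-t$ by bounded integers $i$ and $j$ changes $\log\Delta$ by $-i\log\theta_1-j\log(1-\theta_1)+o(1)$. These numbers are dense in $\mathbb R$. We can therefore place $\theta_1\Delta/\log d$ in any fixed interval just above $\beta_*(\theta_1,\nu)$.

Choose $m$ with $N\sim d\Delta/\nu$. Then $\binom mk=n^{\theta/\theta_1+o(1)}$, and Theorem 1 applies along subsequences. A uniform $d$-subset of a uniform $n$-set of items is itself uniform, and deleting other items preserves separation. Markov's inequality finishes the proof. $\square$

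### 2.4 An auxiliary result

The expected number of defectives containing a given $j$-set, $j\ge t$, is

$$\frac dn\binom{m-j}{k-j}\le(\nu+o(1))(k/m)^{j-t},\tag{2.2}$$

with equality for $j=t$. The ratio $\binom jt/(j-t)$ increases with $j$, and $\binom jt\le\Delta(1-t/k)^{k-j}$. Therefore

$$\binom jt\le k^{-3}(j-t)\log m\qquad\text{for } t<j\le k-\sqrt k.\tag{2.3}$$

Items $a,b$ are *near* if $|a\setminus b|<\sqrt k$. Join two defectives if they differ in fewer than $2\sqrt k$ points, and call the connected components *clusters*. All defectives near a given item lie in one cluster. Only $n^{o(1)}$ items differ from a given one in $O(\sqrt k)$ points.

In the *binomial sample*, items are defective independently with probability $d/n$. The probability of an increasing event for uniform $T$ is at most twice its probability in the binomial sample. We estimate all increasing events in this way.

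**Lemma 1.** *W.h.p. the following hold.*

- *(a) For every item $a$ and every set $A\supseteq a$ of at most $2k$ points, at most $\Delta/k$ tests of $a$ are covered by defectives $u$ which are not near $a$ and have $|u\cap A|>t$.*
- *(b) Every item meets at most $C\Delta$ defectives in exactly $t$ points.*
- *(c) Every cluster has at most $i_0=\lfloor1/(1-\theta)\rfloor$ members.*

**Proof.** (a) By (2.2), the expected number of defectives with $|u\cap A|=t+i$ is at most $m^{-i/2}$. By (2.3), such an item covers at most $k^{-3}i\log m$ tests of $a$ if it is not near $a$. The sum $\Sigma$ of these contributions satisfies

$$\mathbb Ee^{k^2\Sigma}\le\exp\Big(\sum_{i\ge1}m^{-i/2+i/k}\Big)=O(1).$$

Thus $\Pr\{\Sigma>\Delta/k\}=O(e^{-k\Delta})=o(n^{-3})$, while there are $n^{2+o(1)}$ pairs $(a,A)$.

Part (b) is the Chernoff bound. For (c), the expected number of connected $i$-sets of defectives is $n^{1-i(1-\theta)+o(1)}$. $\square$

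For $|A|\le2k$, call a test $X\subset A$ *blocked at $A$* if $u\cap A=X$ for some defective $u$. In the binomial sample these events are independent and have probability $1-e^{-\nu}+o(1)$. They do not depend on the items meeting $A$ in more than $t$ points. So, for a fixed set $Z$ of tests inside $A$ with $z\Delta\le|Z|\le2\Delta$,

$$\Pr\{\text{all but }\varepsilon\Delta\text{ tests of }Z\text{ are blocked at }A\}\le n^{-gz+\varepsilon'+o(1)},\tag{2.4}$$

where $\varepsilon'\to0$ as $\varepsilon\to0$.

We shall also use the following fact, for fixed $i$:

$$\text{any } i \text{ items other than } a \text{ leave at least } (\theta^i-o(1))\Delta \text{ tests of } a \text{ uncovered.}\tag{2.5}$$

To see this, choose a point of $a$ outside each of these items and count the tests containing all the chosen points.

## 3 Entropy of the test results

### 3.1 A perturbed model

In this section $T$ is the binomial sample. We gradually exchange test results for a list of suspects, and show that the tests are worth at least as much as the list. Let $\eta=e^{-k^2}$ and $J=100^k$. For parameters $\sigma\in[0,1)$ and $x\ge0$, generate the following.

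- A list $\mathcal L$ contains $T$, and contains each other item independently with probability $e^{-x}$.
- Let $M_X$ be the number of defectives covering $X$. Put $\tilde M_X=M_X+\xi_X$, where the $\xi_X$ are independent Poisson variables of mean $1/k$.
- Let $\tau$ be uniform on $[0,1/k]$. Independently, each test gets a *binary mark* with probability $\sigma$ and an *additive mark* with probability $\tau$. The corresponding results are $\min\{1,\tilde M_X\}$ and $\tilde M_X$.
- Sets $W_1,\dots,W_J$ contain each point independently with probability $\eta$.

The data $\mathcal G_j$ consist of $\tau$, $\mathcal L$, the marks, $W_1,\dots,W_j$, and the results of the marked tests disjoint from $W_1\cup\dots\cup W_j$. Take $i$ uniform on $\{1,\dots,J\}$ and put

$$\mathcal F=(i,\mathcal G_{i-1}),\qquad \mathcal G=(i,\mathcal G_i),\qquad W=W_i,\qquad F(\sigma,x)=H(T\mid\mathcal G).$$

Then $W$ is independent of $(T,\mathcal F)$, and $\mathcal G$ is a function of $(\mathcal F,W)$. A test is *free* if it has no marks and is disjoint from $W_1\cup\dots\cup W_i$.

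For a set of points $S$, let $\mu(S)$ and $\mu'(S)$ be the conditional expectations of the number of defectives containing $S$, given $\mathcal F$ and $\mathcal G$ respectively. For an item $a$, these are posterior probabilities of being defective.

Increasing $x$ deletes non-defective items from the list at unit rate. Hence

$$-\partial_xF=\mathbb E\sum_{a\in\mathcal L}(1-\mu'(a))\log\frac1{1-\mu'(a)}\le\mathbb E\sum_{a\in T}\sqrt{1-\mu'(a)}\le d,\tag{3.1}$$

where we used $\log(1/y)\le(1-y)/\sqrt y$ for $0<y\le1$.

From now on, fix $\varepsilon>0$ and let $\sigma\le1-\varepsilon$ and $x\le(1-\varepsilon)\Lambda$. All error terms are uniform in this range. The derivative $-\partial_\sigma F$ is the sum, over tests, of the information gained by adding a binary mark. Noise changes a result with probability at most $1/k$, so Fano's inequality gives

$$-\partial_\sigma F\ge\frac1{1-\sigma}\,\mathbb E\sum_{X\text{ free}}h\big(\Pr\{M_X=0\mid\mathcal G\}\big)-o(N).\tag{3.2}$$

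Given $\mathcal L$, its items are defective independently with a probability $\rho\in[e^{x-\Lambda}/2,\,e^{x-\Lambda}]$. Holding the list and all other auxiliary variables fixed, we obtain

$$\mathbb E\sum_{a\in T}G(a,T)=\rho\,\mathbb E\sum_{a\in\mathcal L}G(a,T\cup\{a\}).\tag{3.3}$$

We apply this only with $|G|\le m^{o(1)}$. The terms with $a\in T$ on the right then contribute $o(d)$ and will be dropped.

Let $\deg S$ be the number of list items containing $S$, and let $D_j$ be its mean for $|S|=j$. Thus $\rho D_j$ is the left side of (2.2). By Bernstein's inequality, with probability $1-O(e^{-m})$,

$$|\deg S-D_{|S|}|\le D_{|S|}/m+m^3\quad\text{for all }S.\tag{3.4}$$

For $|S|\le t+1$ the relative error is $O(1/m)$. The exceptional event is negligible in all expectations below.

### 3.2 Bounds for the two derivatives

Put $Q=e^{k^4}$. A pair $S\subsetneq a$ is *spread* if $\mu(S+v)\le\mu(S)/Q$ for all $v\in a\setminus S$. An item $a$ is *light* if $(X,a)$ is spread for every test $X$ of $a$. Let

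$$\lambda=\lambda(\sigma,x)=\frac1d\,\mathbb E\,\#\{a\in T:\ a\text{ is light}\}.$$

**Lemma 2.** *Let $w(S,a)\in[0,1]$ be determined by $(T,\mathcal F)$ and vanish unless $(S,a)$ is spread. Let $\phi(S)\in[0,1]$ be determined by $\mathcal G$. Then*

$$\mathbb E\sum_S\phi(S)\sum_{a\in T,\,a\supset S}w(S,a)\Big(1-\eta^{-|a\setminus S|}\mathbf 1\{a\setminus S\subset W\}\Big)=o(d).$$

**Proof.** Conditioning on $(\mathcal F,W)$ replaces $\mathbf 1\{a\in T\}w(S,a)$ by an $\mathcal F$-measurable weight $p(S,a)\le\mu(a)$. Given $\mathcal F$, the inner sum then has mean zero. Two of its terms are independent unless the items share a point outside $S$. Its variance is therefore at most

$$\eta^{-k}\sum_{a\supset S}p(S,a)\sum_{v\in a\setminus S}\mu(S+v)\le k\eta^{-k}\mu(S)^2/Q .$$

Since $\mathbb E\sum_S\mu(S)=2^kd$, the total error is at most $2^kd\,(k\eta^{-k}/Q)^{1/2}=o(d)$. $\square$

The containment structure enters as follows. If $a\setminus X\subset W$, then every test of $a$ other than $X$ meets $W$. When $X$ is free, making such a list item defective leaves no trace in $\mathcal G$. Lemma 2 lets us replace light defectives by items of this kind, so light defectives make free tests unpredictable. We show separately that the other defectives are almost identified already.

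**Lemma 3.** *With $\delta=3\sqrt k\log m=o(\Lambda)$, we have $-\partial_xF(\sigma,x+\delta)\le d\,\lambda(\sigma,x)+o(d)$.*

**Lemma 4.** *We have $-\partial_\sigma F(\sigma,x)\ge Nh_\nu\,\lambda(\sigma,x)-o(N)$.*

Both lemmas are proved in Appendix A.

### 3.3 Proof of Theorem 2

Any two of the target distributions in the theorem can be coupled to differ in $o(d)$ items on average. The results then differ in $o(N)$ tests on average, so their entropies differ by $o(N)$. Also $H(T)=d\Lambda+o(N)$ in every case. It is thus enough to treat the binomial sample. The upper bound on $H(Y)$ follows from $H(Y)\le H(T)$ and subadditivity.

For $0\le\sigma\le1-2\varepsilon$, let $\Phi(\sigma)$ be the average of $F(\sigma,(1-2\varepsilon-\sigma)\Lambda+y)$ over $y\in[0,\varepsilon\Lambda]$. Then $\Phi'$ is the average of $\partial_\sigma F-\Lambda\partial_xF$. By (3.1), a shift by $\delta$ changes the average of $\partial_xF$ by $o(d)$. Since $0\le\lambda\le1$, Lemmas 3 and 4 give

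$$\Phi'(\sigma)\le(d\Lambda-Nh_\nu)_++o(N).$$

At the start of the path, $F\le H(T\mid\mathcal L)\le d\log(e/\rho)$, so $\Phi(0)\le2\varepsilon d\Lambda+2d$. At the end, (3.1) gives $F(1-2\varepsilon,0)\le\Phi(1-2\varepsilon)+\varepsilon d\Lambda$.

When $x=0$, the data can be simulated from $Y$ and the values $M_X$ at the additive marks. Given the marks, these values have entropy $O(N/k)$. Consequently

$$H(T\mid Y)\le F(1-2\varepsilon,0)+o(N)\le(d\Lambda-Nh_\nu)_++3\varepsilon d\Lambda+o(N).$$

Let $\varepsilon\to0$. $\square$

## 4 From entropy to separation

A *rival* is a $d$-set $T'\ne T$ with $Y(T')=Y(T)$. For a rival we write

$$R=T\setminus T',\qquad B=T'\setminus T,\qquad \ell=|R|=|B|.$$

Theorem 2 still allows $e^{o(N)}$ rivals. We exclude them according to the size of $\ell$. Lemmas 5–8 are proved in Appendix A.

### 4.1 Distant rivals

**Lemma 5.** *Let $\beta h_\nu>\nu(1-\theta)$. Given $T$, choose $T'$ uniformly among all $d$-sets with $Y(T')=Y(T)$. Then $|T'\setminus T|=o(d)$ w.h.p.*

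### 4.2 Close rivals

A test of $a\in R$ is *remote* if it is covered by $B$, but not by any member of $B$ near $a$.

**Lemma 6.** *Let $g>\max\{\theta,1/2\}$. There is $\varepsilon_0>0$ such that w.h.p., for every rival, at least $\varepsilon_0\ell$ members of $R$ have at least $\varepsilon_0\Delta$ remote tests.*

**Lemma 7.** *Let $g>\max\{\theta,1/2\}$. There is $\varepsilon>0$ such that w.h.p. no rival $T'$ with $\ell\le\varepsilon d$ has property (a) of Lemma 1, with $T'$ in place of $T$.*

### 4.3 Obstructions

**Lemma 8.** *Let $0<gz<\theta_0<\theta$ and $s=\lceil n^{\theta_0}\rceil$. Let $(a_i,b_i)$, $i\le s$, be independent uniform pairs of items with $|a_i\setminus b_i|=1$. Let each pair determine a set $Z_i$ of $(z+o(1))\Delta$ tests inside $a_i\cup b_i$. Let $T_0$ be an independent binomial sample of mean size $d-d/k$. Then w.h.p. there is an $i$ such that $T_0$ covers $Z_i$ and $a_i,b_i\notin T_0\cup\{a_j:j\ne i\}$.*

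### 4.4 Proof of Theorem 1

*Success of full decoding.* Let $\beta>\beta_*$ and take $T'$ as in Lemma 5. It has the same distribution as $T$, so it has property (a) w.h.p. Lemmas 5 and 7 give $T'=T$ w.h.p. If $T$ is not separated, then $T'\ne T$ with conditional probability at least $1/2$. Hence $\gamma\to0$.

*Success of COMP.* Let $g>1$. Suppose that all tests of some $b\notin T$ are positive and that exactly $i\le i_0$ defectives are near $b$. By (2.5), they leave at least $(\theta^i-o(1))\Delta$ tests of $b$ uncovered. By Lemma 1(a), all but $\Delta/k$ of these tests are blocked at $b$. By (2.4), the expected number of such configurations is at most $n^{1-i(1-\theta)-g\theta^i+o(1)}$. This tends to zero because $1-i(1-\theta)\le\theta^i$.

*Failure by counting.* Let $\beta h_\nu<\nu(1-\theta)$. Replacing one defective changes the number of negative tests by at most $\Delta$. By Azuma's inequality this number is $(e^{-\nu}+o(1))N$ w.h.p. There are only $e^{Nh_\nu+o(N)}=o\big(\binom nd\big)$ such outcomes, and separated targets have distinct outcomes. So $\gamma\to1$.

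*Local failures.* In the setting of Lemma 8, complete $T_0\cup\{a_1,\dots,a_s\}$ to a set $T$ of size $d$ by adding uniform random items. This is possible w.h.p., and $T$ is then uniform by symmetry. For the index $i$ supplied by the lemma, $b_i\notin T$ w.h.p.

- If $g<1$, let $Z_i$ be the tests of $b_i$ not covered by $a_i$, so that $z=\theta$. COMP returns $b_i$.
- If $g<1/2$, let $Z_i$ be the tests covered by exactly one of $a_i,b_i$, so that $z=2\theta$. Replacing $a_i$ by $b_i$ gives a rival.
- If $g<\theta$, let $Z_i$ be all tests of $a_i$, so that $z=1$. Then $Y(T\setminus\{a_i\})=Y(T)$. A second, independent family of pairs yields in the same way an item $b\notin T_0$ whose tests are all covered by $T_0$. W.h.p. $b\notin T$, and replacing $a_i$ by $b$ gives a rival. $\square$

## Appendix A: Proofs

### Proof of Lemma 3

*Step 1: deleting the tests that meet $W$ hardly changes the posterior.* Let $\mu_j(a)=\Pr\{a\in T\mid\mathcal G_j\}$ and $\Psi_j=d^{-1}\mathbb E\sum_a\mu_j(a)\log\mu_j(a)$, so that $-\Lambda\le\Psi_j\le0$. Then

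$$\Psi_{j-1}-\Psi_j=\frac1d\,\mathbb E\sum_a\mu_{j-1}(a)\log\frac{\mu_{j-1}(a)}{\mu_j(a)}$$

is the relative entropy of two probability measures on triples $(\mathcal G_{j-1},W_j,a)$. Averaging over $j$ and using Pinsker's inequality, we get

$$\mathbb E\sum_S|\mu(S)-\mu'(S)|\le2^kd\sqrt{2\Lambda/J}=o(d).\tag{A.1}$$

*Step 2: an item that is not light contains a heavy set.* Put $\zeta=Q^{-k-1}/2=m^{-o(1)}$ and call $S$ *heavy* if $\mu'(S)\ge\zeta$. The expected number of heavy sets is at most $2^kd/\zeta$.

Discard the defectives having a test with $\mu(X)<1/Q$. Their expected number is at most $N/Q=o(d)$. Discard also those containing a set with $\mu'(S)<\mu(S)/2$. By (A.1), their expected number is $o(d)$.

Let $a$ be a remaining defective which is not light. Start from a test $S$ for which $(S,a)$ is not spread. As long as possible, add a point $v\in a\setminus S$ with $\mu(S+v)>\mu(S)/Q$. We end at a heavy set $S$ with $|S|>t$ such that either $S=a$ or $(S,a)$ is spread.

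*Step 3: this set is almost the whole item.* Consider spread pairs $(S,a)$ with $a\in T$, $S$ heavy and $t<|S|\le k-\sqrt k$. By Lemma 2 and (3.3), their expected number is at most

$$o(d)+\eta^{-k}\rho\,\mathbb E\sum_{a\in\mathcal L\setminus T}\ \sum_{S\subset a}\mathbf 1\{a\setminus S\subset W,\ S\text{ is heavy for the data of }T\cup\{a\}\},$$

with $|S|$ in the stated range.

If $a\setminus S\subset W$, adding $a$ has the same effect on $\mathcal G$ as increasing $\xi_X$ by one for every $X\subset S$. This shift has likelihood ratio $L_S=\prod_{X\subset S}k\xi_X$, and $\mathbb EL_S^2=(k+1)^{\binom jt}$ for $|S|=j$. We may therefore bound the expectation by replacing the indicator with $L_S\mathbf 1\{S\text{ is heavy}\}$.

By (2.2), (3.4) and $\rho\le e^{-\varepsilon\Lambda}$, we have $\rho\deg S\le m^{-c(j-t)}$. By the Cauchy–Schwarz inequality and (2.3), sets of size $j$ contribute at most

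$$\eta^{-k}\Big(2^kd\,(k+1)^{\binom jt}\Big)^{1/2}\Big(2^kd\,\zeta^{-1}m^{-c(j-t)}\Big)^{1/2}\le d\,m^{-c(j-t)/3}.$$

The sum over $j>t$ is $o(d)$.

*Step 4.* Let $\mathcal H$ be the set of items containing a heavy set of more than $k-\sqrt k$ points. It is determined by $\mathcal G$, and

$$\mathbb E|\mathcal H|\le d\,m^{2\sqrt k},\qquad \mathbb E|T\setminus\mathcal H|\le d\lambda+o(d).$$

Thin the list from $x$ to $x+\delta$, and let $\mu''$ be the new posterior. Knowing the old list as well does not change $\mu''$. Hence $\mathbb E\sum_{a\in T\cap\mathcal H}(1-\mu''(a))$ is at most the expected number of non-defective members of $\mathcal H$ in the new list. This is at most $e^{-\delta}\mathbb E|\mathcal H|=o(d)$.

Now apply (3.1) at $x+\delta$. By the Cauchy–Schwarz inequality, the items of $T\cap\mathcal H$ contribute $o(d)$. The others contribute at most $d\lambda+o(d)$. $\square$

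### Proof of Lemma 4

For $a\in\mathcal L$, let $\chi(a)$ indicate that $a$ is light for the data generated by $T\cup\{a\}$. It does not depend on $W$. Let $\lambda_S$ be the average of $\chi$ over the list items containing $S$.

Take an independent uniform flag $(f,v)$ and put $X=f+v$. Write $\mathbb E^*[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1\{X\text{ is free}\}]$. For a given flag, set

$$p_r=\Pr\{M_X=r\mid\mathcal G\},\qquad\bar\lambda=\mathbb E[\lambda_f\mid\mathcal G].$$

By (3.3) and (3.4), $\mathbb E\lambda_f=\lambda+o(1)$. Fix an integer $r\ge0$.

*Step 1.* We claim that, for every $\phi(f,v)\in[0,1]$ determined by $\mathcal G$,

$$\mathbb E^*\Big[\phi\cdot\big((r+1)\mathbf 1\{M_X=r+1\}-\nu\lambda_X\mathbf 1\{M_X=r\}\big)\Big]\ge-o(1).\tag{A.2}$$

By averaging over the flags of a test, we may assume that $\phi=\phi(X)$. We may also assume that $\phi$ vanishes unless $X$ is free. Lemma 2 with $w(X,a)=\mathbf 1\{a\text{ is light},\ M_X=r+1\}$ gives

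$$\mathbb E\sum_X\phi(X)(r+1)\mathbf 1\{M_X=r+1\}\ge\eta^{t-k}\,\mathbb E\sum_X\phi(X)\sum_{a\in T,\,a\supset X}w(X,a)\mathbf 1\{a\setminus X\subset W\}-o(d).$$

If $X$ is free and $a\setminus X\subset W$, adding the list item $a$ to $T$ does not change $\mathcal G$. By (3.3), the right side is $\mathbb E\sum_X\phi(X)\mathbf 1\{M_X=r\}V_X+o(d)$, where

$$V_X=\rho\,\eta^{t-k}\sum_{a\in\mathcal L,\,a\supset X}\chi(a)\mathbf 1\{a\setminus X\subset W\}.$$

Given everything except $W$, the mean of $V_X$ is $\rho\lambda_X\deg X=\nu\lambda_X+o(1)$. Its variance is at most

$$\rho^2\eta^{-k}k\,\deg X\,\max_{v'\notin X}\deg(X+v')=O(\eta^{-k}k^2/m)=o(1).$$

This proves (A.2).

*Step 2: $\mathbb E|\lambda_X-\lambda_f|=o(1)$.* Fix $f$ and $\chi$, and put $G(v)=\lambda_{f+v}-\lambda_f$. Choose a uniform list item $a\supset f$ and two distinct uniform points $v,v'\in a\setminus f$. By (3.4), the law of $(v,v')$ is within $O(1/m)$ in total variation of that of two independent uniform points outside $f$.

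Since $\mathbb EG(v)=0$, the average $\bar G$ of $G$ over $a\setminus f$ satisfies $\mathbb E\bar G^2=O(1/k)$. As $\mathbb E[\chi(a)\mid v]=\lambda_{f+v}$,

$$\mathbb EG(v)^2=\mathbb E[G(v)\chi(a)]=\mathbb E[\bar G\chi(a)]=O(k^{-1/2}).$$

*Step 3: pinning.* Fix an unmarked test $X$ and regard $H(M_X\mid\mathcal G)$ as a function of $\tau$. It is bounded, and minus its derivative is the sum over $X'\neq X$ of the information about $M_X$ gained from an additive mark at $X'$. Averaging over $\tau\in[0,1/k]$ gives

$$\sum_{X'\ne X}\mathbb E\big[\mathbf 1\{X,X'\text{ are free}\}\,I_{\mathcal G}(M_X;\tilde M_{X'})\big]=O(k),$$

where the subscript refers to the posterior given $\mathcal G$.

Put $U_v=\mathbf 1\{f+v\text{ is free},\ M_{f+v}=r\}$. There are $m-t+1\gg k$ choices of $v$, and $\Pr\{\tilde M_{X'}\ne M_{X'}\}\le1/k$. By Pinsker's inequality, the average of $\mathbb E|{\rm Cov}_{\mathcal G}(U_v,U_{v'})|$ over $v,v'$ is therefore $o(1)$.

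Let $s_v$ be the sign of ${\rm Cov}_{\mathcal G}(\lambda_f,U_v)$. The Cauchy–Schwarz inequality gives

$$\operatorname{avg}_v|{\rm Cov}_{\mathcal G}(\lambda_f,U_v)|={\rm Cov}_{\mathcal G}(\lambda_f,\operatorname{avg}_vs_vU_v)\le\big(\operatorname{avg}_{v,v'}|{\rm Cov}_{\mathcal G}(U_v,U_{v'})|\big)^{1/2}.$$

So the left side has expectation $o(1)$.

*Step 4.* By Steps 2 and 3, (A.2) becomes $\mathbb E^*[\phi\cdot((r+1)p_{r+1}-\nu\bar\lambda p_r)]\ge-o(1)$. Taking $\phi$ to be the indicator that the bracket is negative, we obtain

$$\mathbb E^*\big(\nu\bar\lambda p_r-(r+1)p_{r+1}\big)_+=o(1).$$

By induction, $p_r\ge p_0(\nu\bar\lambda)^r/r!$ up to an error of $\mathbb E^*$-mean $o(1)$. Sum over $r\le r_0$ and then let $r_0\to\infty$. This gives $\mathbb E^*(p_0-e^{-\nu\bar\lambda})_+=o(1)$.

Put $\psi(y)=e^yh(e^{-y})$. Since $h(p)/p$ is decreasing and $h$ is uniformly continuous,

$$\mathbb E^*h(p_0)\ge\mathbb E^*[p_0\psi(\nu\bar\lambda)]-o(1).$$

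The function $\psi(y)/y$ is non-increasing. Indeed, with $z=e^y-1$ it equals $1+z\log(1+1/z)/\log(1+z)$, and the logarithmic derivative of the last fraction is

$$\frac1z-\frac1{z(1+z)\log(1+1/z)}-\frac1{(1+z)\log(1+z)}\le\frac1z-\frac1{1+z}-\frac1{z(1+z)}=0.$$

Thus $\psi(\nu\bar\lambda)\ge\bar\lambda e^\nu h_\nu$.

By (2.2) and Chebyshev's inequality, the proportion of $v$ for which $f+v$ is free and $M_{f+v}=0$ is $(1-\sigma)e^{-\nu}+o(1)$ w.h.p. Step 3 with $r=0$ now yields

$$\mathbb E^*[p_0\bar\lambda]=\mathbb E^*[\lambda_f\mathbf 1\{M_X=0\}]+o(1)=(1-\sigma)e^{-\nu}\lambda+o(1).$$

Substitution into (3.2) completes the proof. $\square$

### Proof of Lemma 5

Choose $\varepsilon\in(0,1)$ so that the hypothesis also holds for $(1+2\varepsilon)\nu$. Put $d_1=\lceil(1+\varepsilon)d\rceil$ and $d_2=\lceil(1+2\varepsilon)d\rceil$. Draw independent uniform items $a_1,a_2,\dots$, and define

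$$T_j=\{a_1,\dots,a_j\},\qquad p_j(a)=\Pr\{a_1=a\mid Y(T_j)\},\qquad G_j=H(a_1\mid Y(T_j)).$$

*A short list.* By data processing, $G_j$ is non-decreasing. Conditioning on the multiset of the first $j$ draws shows that $\mathbb Ep_j(a_1)=\mathbb E\sum_ap_j(a)^2\le1/j+1/n$. In particular, $G_j\ge\log(j/2)$ for $j\le d_2$. The chain rule in reverse order and Theorem 2 give

$$\sum_{j\le d_2}G_j\le H(a_1,\dots,a_{d_2}\mid Y(T_{d_2}))\le d_2\log d_2+o(N).$$

The terms with $j\le d_1$ sum to at least $d_1\log d_2-O(d)$. Hence $G_{d_1}\le\log d+o(\Delta)$.

The variable $-\log(d\,p_{d_1}(a_1))$ thus has mean at most $o(\Delta)$, and its negative part has mean at most 2. By Markov's inequality there is a set $\mathcal H$ of $de^{o(\Delta)}$ items, determined by $Y(T_{d_1})$, which contains $a_1$ w.h.p.

Realize $T$ as the first $d$ distinct items drawn, and let $T^*$ consist of the later draws up to time $d_1$. Then $T^*$ is independent of $T$, and w.h.p. $T_{d_1}=T\cup T^*$. So $\mathcal H$ can be computed from $(Y(T),T^*)$, and then $(T',\mathcal H)$ has the same law as $(T,\mathcal H)$. Therefore $|T'\setminus\mathcal H|=o(d)$ w.h.p.

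*Removing false items.* It remains to count the items $b\in\mathcal H\setminus T$ all of whose tests are covered by $T$. Condition on $T_{d_1}$. We may assume that it has $(1+\varepsilon+o(1))d$ members and satisfies Lemma 1. Now $\mathcal H$ is fixed and $T$ is a uniform $d$-subset of $T_{d_1}$.

By (2.5) and Lemma 1(a),(c), every item $b$ has at least $(\theta^{i_0}-o(1))\Delta$ tests $X$ such that each member of $T_{d_1}\setminus\{b\}$ covering $X$ meets $b$ exactly in $X$. The sets of covering items are disjoint for different such $X$. By Lemma 1(b), at least $c\Delta$ of these sets have size at most $C$.

If $b$ is counted, all of these sets meet $T$. Expose them one at a time. Each misses $T$ with conditional probability at least $(\varepsilon/3)^C$. So $b$ is counted with probability at most $e^{-c'\Delta}$, and the expected count is $o(d)$. $\square$

### Proof of Lemma 6

Assume the conclusions of Lemma 1. For a cluster $K$ meeting $R$, let $R_K=R\cap K$, and let $B_K$ consist of the members of $B$ near some member of $K$. The sets $B_K$ are disjoint, so $\sum_K(|B_K|-|R_K|)\le0$.

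Call $K$ *deficient* if $|B_K|\le|R_K|$. A deficient cluster contributes at least $-i_0$ to this sum, and any other cluster contributes at least 1. There are at least $\ell/i_0$ clusters meeting $R$, so at least $\ell/(i_0(i_0+1))$ are deficient. It suffices to show that each of them contains an item of $R$ with $\varepsilon_0\Delta$ remote tests.

Let $K$ be deficient, $|K|=i$, and suppose that $a\in R_K$ has fewer remote tests. Put $K'=(K\setminus R_K)\cup B_K$, and let $Z_a$ be the set of tests of $a$ not covered by $K'$. Each of these is covered by $T'$, so it is either remote or covered by a defective outside $K$.

If $B_K=\emptyset$, then $|K'|\le i-1$, and (2.5) gives $|Z_a|\ge(\theta^{i-1}-o(1))\Delta$. Put $Z=Z_a$ and $A=a$.

Otherwise choose $b\in B_K$, and let $Z_b$ be the set of tests of $b$ not covered by $K$. These tests are covered by defectives outside $K$, and $Z_b\cap Z_a=\emptyset$. Put $Z=Z_a\cup Z_b$ and $A=a\cup b$. By (2.5), $|Z|\ge(2\theta^i-o(1))\Delta$.

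Defectives outside $K$ are near neither $a$ nor $b$. By Lemma 1(a), all but $2\varepsilon_0\Delta$ tests of $Z$ are therefore blocked at $A$.

There are $n^{1+o(1)}$ choices of $(K,K',a,b)$, and $\Pr\{K\subset T\}=n^{-i(1-\theta)+o(1)}$. Members of $K$ meet $A$ in more than $t$ points, so they do not affect blocking. By (2.4) and $1-i(1-\theta)\le\theta^i$, the two cases have probabilities at most

$$n^{\theta^{i-1}(\theta-g)+\varepsilon'+o(1)}\qquad\text{and}\qquad n^{\theta^i(1-2g)+\varepsilon'+o(1)}.$$

For small $\varepsilon_0$, both tend to zero for every $i\le i_0$. $\square$

### Proof of Lemma 7

We show that a rival forces many defectives into one of a small number of small, predetermined sets. Put

$$\theta'=(1+\theta)/2,\qquad c_0=\min\{\varepsilon_0/2,\ (1-\theta')e^{-\nu}/4\}.$$

*Step 1: typical defectives.* For a $(t-1)$-set $f\subset a$, let $\pi_f$ be the proportion of $v\in a\setminus f$ with $f+v$ blocked at $a$. Call $a\in T$ *typical* if

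- (i) no other item near $a$ has all its tests positive, and
- (ii) the average of $(\pi_f-1+e^{-\nu})_+$ over $f\subset a$ is at most $c_0$.

Given Lemma 1, failure of (i) requires one of two increasing events. Either another defective differs from $a$ in fewer than $2\sqrt k$ points, or, for some $b\ne a$ near $a$, all but $\Delta/k$ of the tests of $b$ not covered by $a$ are blocked at $b$. The first event has probability at most $n^{-(1-\theta)+o(1)}$. By (2.4), the second has probability at most $n^{-g\theta+o(1)}$.

The average in (ii) has mean $o(1)$, and each blocking event changes it by at most $1/\Delta$. By McDiarmid's inequality, (ii) fails with probability at most $n^{-c}$. So for some $c_1>0$, w.h.p. at most $dn^{-2c_1}$ defectives are atypical.

If $a\in R$ is typical, then by (i) and Lemma 1(a), all but $\Delta/k$ of its unblocked tests are remote.

*Step 2: two types.* Fix a rival with property (a), and put $q=\ell/d\le\varepsilon$. Let $U$ be the set of tests covered by $B$. Its density is at most $2\nu q$.

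Let $\kappa>0$ be a small constant. Let $\mathcal D$ consist of the $(t-1)$-sets $f$ with $f+v\in U$ for more than a proportion $\kappa$ of all $v$. The density of $\mathcal D$ is at most $\alpha=2\nu q/\kappa$, and $|\mathcal D|\le\ell/\sqrt m$. Call a test of $U$ *sparse* if at least a proportion $c_0$ of its $(t-1)$-subsets lie outside $\mathcal D$.

Put $z=\theta'$ if $q\ge n^{-c_1}$, and $z=c_0/2$ otherwise. Let $\mathcal C$ be the set of items having at least a proportion $z$ of their $(t-1)$-subsets in $\mathcal D$. Say that $a\in R$ has *type I* if $a\in\mathcal C$, and *type II* if it has at least $c_0\Delta$ remote sparse tests.

If $q\ge n^{-c_1}$, at least half of $R$ is typical. For a typical $a\in R\setminus\mathcal C$, the proportion of flags inside $a$ with $f\notin\mathcal D$ and $f+v$ remote is at least

$$(1-\theta')e^{-\nu}-c_0-1/k\ge2c_0.$$

Tests that are not sparse account for at most $c_0$ of this, so $a$ has type II.

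If $q<n^{-c_1}$, take an item supplied by Lemma 6. Unless it has type II, at least $c_0\Delta$ of its tests lie in $U$ and are not sparse, so it has type I.

In both cases, at least $c_0\ell$ members of $R$ have the same type.

*Step 3: type I.* We claim that $\mathcal C$ has density $O(\alpha^{1+c})$.

Suppose that $z=\theta'$. List the points of a uniform member of $\mathcal C$ in random order as $v_1,\dots,v_k$. Han's inequality states that $H(v_1,\dots,v_{t-1})\ge\frac{t-1}kH(v_1,\dots,v_k)$. The first $t-1$ points form a member of $\mathcal D$ with probability at least $z$. Hence

$$z\log\frac1\alpha-\log2\le(t-1)\log m-H(v_1,\dots,v_{t-1})\le\frac{t-1}k\log\frac n{|\mathcal C|}+o(1).$$

The claim follows since $z>\theta$.

Suppose now that $q<n^{-c_1}$, and fix $r\ge2$ with $\theta^r<c_1/2$. For $a\in\mathcal C$, choose $r$ independent uniform $(t-1)$-subsets of $a$. They all lie in $\mathcal D$ with probability at least $z^r$, and w.h.p. they have at most $c_1k/2$ common points. So some choice has both properties.

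Represent a random item by $k$ independent uniform points, which are distinct w.h.p. There are at most $2^{kr}$ choices of positions for the $r$ subsets. Fix one and condition on the values $y$ at the common positions. Let $\alpha(y)$ be the conditional probability that one subset lies in $\mathcal D$. Then

$$\mathbb E\alpha(y)\le\alpha,\qquad \alpha(y)\le\alpha m^{c_1k/2}\le\alpha^{1/3}.$$

Finner's inequality [8] states that $\mathbb E\prod_{j\le r}\phi_j\le\prod_j\|\phi_j\|_{r-1}$ for nonnegative functions of independent variables, provided that each variable enters at most $r-1$ of them. The density of $\mathcal C$ is therefore at most

$$2^{kr+1}\,\mathbb E\alpha(y)^{r/(r-1)}\le\alpha^{1+1/(4r)}.$$

This proves the claim.

If $\varepsilon$ is small in terms of $\kappa$, then $\mathcal C$ has density at most $\kappa q$. For given $\ell$ it is determined by $\mathcal D$, for which there are $e^{o(\ell)}$ possibilities.

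*Step 4: type II.* For any item $a$, let $s(a)$ be the proportion of its tests that are sparse. Let $y_f(a)$ be the proportion of $v\in a\setminus f$ with $f+v\in U$ if $f\notin\mathcal D$, and zero otherwise. Then $c_0s(a)\le\operatorname{avg}_{f\subset a}y_f(a)$. For uniform $a$, the definition of $\mathcal D$ gives

$$c_0^2\,\mathbb Es(a)^2\le\mathbb E\operatorname{avg}_fy_f(a)^2\le2\nu q\Big(2\kappa+\frac1{k-t+1}\Big)\le5\nu\kappa q.$$

Assign to each test of $U$ one *owner* in $B$ that covers it. Keep each member of $B$ independently with probability $1/\Delta$, and record the sparse tests that it owns. Let $\mathcal C'$ be the set of items containing recorded tests of two different kept members. Since $\Pr\{a\in\mathcal C'\}\le s(a)^2$, the expected density of $\mathcal C'$ is $O(\kappa q)$.

By property (a) for $T'$, an item of type II has at least $(c_0-1/k)\Delta$ sparse tests with distinct owners. It therefore lies in $\mathcal C'$ with probability at least some $c_2>0$ depending only on $c_0$. With probability at least $c_2/2$, the set $\mathcal C'$ contains a proportion $c_2/2$ of these items.

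By Markov's inequality, we can arrange at the same time that at most $C\ell/\Delta$ members are kept and that $\mathcal C'$ has density at most $C\kappa q$. The set $\mathcal C'$ is determined by the kept members and their records. For these there are at most $(n2^\Delta+1)^{C\ell/\Delta}=e^{O(\ell)}$ possibilities.

*Step 5: union bound.* For each $\ell$ we have a non-random family of at most $e^{C\ell}$ sets of items, each of density at most $C\kappa\ell/d$. If a rival of the stated kind exists, one of these sets contains at least $c\ell$ defectives. The constants $c,C$ do not depend on $\kappa$. For small $\kappa$, this event has probability at most

$$e^{C\ell}(eC\kappa/c)^{c\ell}\le e^{-\ell}.$$

Finally, Lemma 6 and property (a) for $T'$ force $\ell\ge(\varepsilon_0-1/k)\Delta$. The sum over such $\ell$ is $o(1)$. $\square$

### Proof of Lemma 8

Put $A_i=a_i\cup b_i$. For a test $X\subset A_i$, call an item $u$ *private* to $(i,X)$ if $u\cap A_i=X$ and $|u\cap A_j|<t$ for all $j\ne i$. Among the items covering $X$, the expected proportion that are not private is $O(k^2/m+s4^k/N)\le m^{-1/2}$.

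Call $i$ *good* if this proportion is at most $1/k$ for every test $X\subset A_i$. By Markov's inequality, w.h.p. at least half of the indices are good. For good $i$, the set $A_i$ shares no test with any other $A_j$.

Condition on the pairs. For good $i$, consider the event that $a_i,b_i\notin T_0$ and that $T_0$ contains a private item for every $X\in Z_i$. These events depend on disjoint sets of items, so they are independent. Each has probability $n^{-gz+o(1)}$. Since $gz<\theta_0$, one of them occurs w.h.p. $\square$
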